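# Show Me, Then Let Me Try: The Joint Value of Demonstrations and Interaction in Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In reinforcement learning from demonstrations, a learner sees $n$ reward-free trajectories of an expert and then interacts with the environment. For linear MDPs of dimension $d$ and horizon $H$ with a near-optimal log-linear expert, the best bound we know of on the number of episodes needed to find an $\varepsilon$-optimal policy is $\tilde O(d^3H^6/(n\varepsilon^2))$. It comes with no matching lower bound.

We show that for $n\ge H$ and small $\varepsilon$, the minimax number of episodes is $\tilde\Theta(d^2H^4/(n\varepsilon^2))$. Thus $n$ demonstrations divide the cost of interaction by $n/H$, whatever the dimension, even when they are far too few for imitation alone.

The upper bound follows from a general guarantee. Given any Markov prior policy $\pi_0$ and $m$ episodes, one can compete with every policy $\pi$ at the rate $\sqrt{dH^3\,\mathrm{KL}(\pi\|\pi_0)/m}$, up to logarithms and a term of order $1/m$. The procedure needs neither this divergence nor the quality of the expert, and it retains the guarantee of any algorithm that ignores the demonstrations.

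## 1 Introduction

*Learning from demonstrations and rewards* combines two kinds of data: trajectories of an expert, which are usually scarce, and episodes run by the learner itself. A common approach is to clone the expert and then improve the clone by reinforcement learning, while penalizing divergence from it. The value of each kind of data on its own is fairly well understood. Their value in combination is much less so, especially with function approximation.

Tiapkin et al. (2024) showed that the two sample sizes can multiply. In a linear MDP with an $\varepsilon/2$-optimal log-linear expert, their method finds an $\varepsilon$-optimal policy in $\tilde O(d^3H^6/(n\varepsilon^2))$ episodes. Their lower bound concerns the cloning step only, so the number of episodes that is actually needed remained undetermined.

For a first guess at the answer, recall that $d^2H^3/\varepsilon^2$ episodes are needed without demonstrations, and that the expert can be cloned to a KL divergence of order $dH/n$. The product of these two optimal quantities is $d^3H^4/(n\varepsilon^2)$. It suggests that demonstrations start to help at $n\approx dH$, when cloning starts to work.

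This guess is too large by a factor $d$, and demonstrations start to help at $n\approx H$. The reason is that the two factors of $d$ in $d^2H^3/\varepsilon^2$ play different roles. One pays for exploring $d$ directions. The other pays for the freedom to choose, after seeing the data, a policy that aligns with the estimation noise. The divergence to the clone *replaces* the second factor instead of multiplying it.

**Formal Overview of Results.** Let $J(\pi)$ be the value of a policy, and let $\mathrm{KL}(\pi\|\pi')$ be the divergence between the trajectory laws of two policies. The learner has $m$ episodes. We omit logarithmic factors in this overview.

• We first consider the regularized objective $J(\pi)-\lambda\,\mathrm{KL}(\pi\|\pi_0)$ for a given Markov policy $\pi_0$. Theorem 1 optimizes it to accuracy
$$\frac{dH^3}{\lambda m}+\frac{d^3H^4}{m},$$
with no dependence on the number of actions. The corresponding leading term in Tiapkin et al. (2024) is $d^2H^5/(\lambda m)$.

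• We then remove the need to choose $\lambda$. Theorem 2 returns a single policy $\hat\pi$ such that
$$J(\pi)-J(\hat\pi)\ \lesssim\ \sqrt{\frac{dH^3\,\mathrm{KL}(\pi\|\pi_0)}{m}}+\frac{d^3H^4}{m}\qquad\text{for all }\pi .$$
The same $\hat\pi$ is within $H/\sqrt m$ of any given fallback policy, so a poor expert does essentially no harm. When $\pi_0$ is learned from a log-linear expert, the number of episodes needed to come within $\varepsilon$ of the expert is
$$\frac{d^2H^4}{n\varepsilon^2}+\frac{d^3H^4}{\varepsilon}.$$

• Theorem 3 shows that $d^2H^4/(\max\{n,H\}\,\varepsilon^2)$ episodes are necessary. For $n\ge H$, the two bounds match once $\varepsilon\lesssim1/(dn)$, where they improve on the earlier bound by a factor $dH^2$. Our upper bound is no larger than the earlier one for all $\varepsilon\le H^2/n$. We do not determine the optimal $1/\varepsilon$ term, and our exploration step is not computationally efficient.

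**Other Related Works.** Linear MDPs are due to Jin et al. (2020). Without demonstrations, the optimal regret over $m$ episodes has leading term $d\sqrt{H^3m}$ (Zhou et al., 2021; He et al., 2023; Agarwal et al., 2023). These upper bounds also carry polynomial lower-order terms. For imitation without rewards, see Rajaraman et al. (2020) and Foster et al. (2024). Hybrid reinforcement learning (Xie et al., 2021; Wagenmaker and Pacchiano, 2023) instead measures offline data by the coverage of its transitions and rewards.

Fast rates for KL-regularized objectives appear in Tiapkin et al. (2024) and Zhao et al. (2025); see also the recent preprint of Liu (2026). The bounds of Zhao et al. multiply an eluder dimension by a log-covering number, which gives at least $d^2$ for linear classes.

Our proofs use several known techniques.

- Exploration follows Wagenmaker et al. (2022) in using a first-order regret bound to cover the feature space. We derive the bound we need from global optimism (Zanette et al., 2020; Du et al., 2021), pairwise tests in the style of Baraud et al. (2017), and triangular discrimination (Foster and Krishnamurthy, 2021).
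- Separating the data that choose a design from the data used for regression goes back to Auer (2002); see also Zanette et al. (2021). Clipped covariance updates appear in Zhang et al. (2021).
- Stopping at poorly explored states is a soft version of the known-state construction of Kearns and Singh (2002). Splitting regression noise around a fixed value function is used by He et al. (2023).
- Bounding selection bias by a divergence is familiar from Russo and Zou (2016).

## 2 Preliminaries

### 2.1 Basic Definitions

An episodic MDP has a measurable state space, a finite action set of arbitrary size, a horizon $H$ and a fixed initial state $s_1$. Its transition kernels are $P_h$ and its rewards are $r_h(s,a)\in[0,1]$. We write $P_hV(s,a)\doteq\int V\,dP_h(\cdot\,|s,a)$.

**Assumption 1 (Linear MDP).** There is a known map $\phi(s,a)\in\mathbb R^d$ with $\|\phi\|\le1$ such that $r_h=\phi^\top\theta_h$ and $P_h(\cdot\,|s,a)=\phi(s,a)^\top\mu_h$. Here $\theta_h$ is an unknown vector and $\mu_h$ is an unknown vector of signed measures. Writing $w_h[V]\doteq\int V\,d\mu_h$, we have $\|\theta_h\|\le\sqrt d$ and $\|w_h[V]\|\le\sqrt d\,\|V\|_\infty$.

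Policies may use the history and private randomness. For $\tau=(s_1,a_1,\dots,s_H,a_H)$, let $\pi(\tau)$ be the probability that $\pi$ plays $a_1,\dots,a_H$ when shown $s_1,\dots,s_H$ in turn. This can be computed without knowing the MDP. It is the density of the trajectory law with respect to a measure that does not depend on $\pi$. We write $\mathrm{KL}(\pi\|\pi')$ for the divergence between trajectory laws, and
$$J(\pi)\doteq\mathbb E_\pi\sum_h r_h(s_h,a_h),\qquad \mathcal E(\pi)\doteq\sup_{\pi'}J(\pi')-J(\pi).$$

**Demonstration Setting.** The learner receives $n$ independent trajectories of a Markov policy $\pi^E$, without rewards. It then runs $m$ episodes with adaptively chosen policies, observes their rewards, and returns a policy $\hat\pi$.

**Definition 1 (Description Length).** The expert has description length $\mathsf D$ if the learner knows finite sets $\Pi_1,\dots,\Pi_H$ of maps from states to action distributions such that $\sum_h(1+\log|\Pi_h|)\le\mathsf D$, and each $\Pi_h$ contains some $\bar\pi_h$ with
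$$\sup_s\ \mathrm{KL}\big(\pi^E_h(\cdot|s)\,\|\,\bar\pi_h(\cdot|s)\big)\le \frac1{n+1}.$$

**Example 1 (Log-Linear Experts).** Tiapkin et al. (2024) assume that $\pi_h^E(a|s)\propto\exp(\phi(s,a)^\top v_h)$ with $\|v_h\|\le R$. Log-probabilities are then $2$-Lipschitz in $v_h$. A net of resolution $1/(2(n+1))$ gives
$$\mathsf D=H+dH\log(1+4R(n+1)).$$

Throughout, $m\ge4$, $\delta\in(0,1/2]$, and
$$N\doteq\lfloor m/4\rfloor,\qquad L\doteq\log(dHm/\delta).$$
The symbol $\lesssim$ hides a universal constant, and $C,c$ denote universal constants that may change from line to line. We write $\|x\|_A^2=x^\top Ax$.

### 2.2 Comparing Two Nearby Distributions

The following inequality compares the means of a noisy function under two distributions. The parameter $a$ will be logarithmic, and it *multiplies* the divergence. An additive logarithm would erase the benefit of a divergence much smaller than one.

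**Lemma 1.** *Let $\nu,\nu'$ be probability measures with $K\doteq\mathrm{KL}(\nu\|\nu')<\infty$. Let $w=d\nu/d\nu'$ and $q=(w-1)^2/(w+1)$.*

*(i) We have $\mathbb E_{\nu'}q\le2K$.*

*(ii) Let $\sigma$ and $\sigma Z$ be bounded functions, and suppose that $\mathbb E_{\nu'}e^{Z^2/10}\le M$. Then for every $a\ge1$,*
$$(\mathbb E_\nu\,\sigma Z-\mathbb E_{\nu'}\,\sigma Z)^2\le70\,(\mathbb E_\nu\sigma^2+\mathbb E_{\nu'}\sigma^2)\,(aK+Me^{-a}).$$

*Proof.* Let $\psi=w\log w-w+1$, so that $K=\mathbb E_{\nu'}\psi$. Taylor's theorem gives $\psi\ge(w-1)^2/(2\max\{w,1\})\ge q/2$, which proves (i).

By Cauchy–Schwarz, the left side of (ii) is at most $\mathbb E_{\nu'}[(w+1)\sigma^2]\cdot\mathbb E_{\nu'}[qZ^2]$. Young's inequality $xy\le x\log_+x+e^y$, with $x=q$ and $y=Z^2/10-a$, gives
$$qZ^2/10\le aq+q\log_+q+e^{Z^2/10-a}.$$
If $q>1$, then $w>3$, and so $q\log q\le w\log w=\psi+(w-1)\le\psi+2q\le5\psi$. Hence $\mathbb E_{\nu'}[qZ^2]\le10\,((2a+5)K+Me^{-a})$. ∎

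## 3 Rates in Terms of the Divergence to a Prior Policy

We first collect data that cover the feature space (Section 3.1) and solve the regularized problem on these data (Section 3.2). We then choose the amount of regularization adaptively (Section 3.3). Demonstrations enter only in Section 3.4, where they supply the prior policy.

### 3.1 Designs and the Stopped Process

Let $\kappa\doteq1/(dH^2)$ and $\alpha\doteq c_0/(dHL)^2$, for a sufficiently small universal constant $c_0\in(0,1]$.

**Definition 2 (Stopped Process).** Given positive definite matrices $\Lambda_1,\dots,\Lambda_H$, let
$$u_h(s,a)\doteq\|\phi(s,a)\|^2_{\Lambda_h^{-1}},\qquad g_h\doteq\min\{1,u_h/\alpha\}.$$
In the stopped process, once $a_h$ is chosen, the episode ends with probability $g_h(s_h,a_h)$, before the reward of step $h$ is paid. Let $I_h$ indicate that the episode has not been stopped at any step up to and including $h$. We mark expectations and divergences in this process with a tilde. Finally, $\rho$ denotes the supremum over all policies of the probability of being stopped.

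Since $(1-g_h)u_h\le\alpha g_h$ pointwise, every policy satisfies
$$\tilde{\mathbb E}_\pi\sum_hI_h\,u_h(s_h,a_h)\ \le\ \alpha\,\tilde{\mathbb P}_\pi(\text{stopped}).\tag{1}$$
The same holds when the process starts from any step and state.

Data are collected in $N$ rounds. In round $t$, a Markov policy $\pi_t$ is run twice, giving a *pilot* episode and an independent *copy*. The policy $\pi_t$ depends only on the earlier pilots, and the final matrices $\Lambda_h$ depend only on the pilots. Let $(s_{t,h},a_{t,h})$ be the pairs visited by the copies, and put
$$\phi_{t,h}\doteq\phi(s_{t,h},a_{t,h}),\qquad \Gamma_h\doteq\kappa I+\sum_{t\le N}\phi_{t,h}\phi_{t,h}^\top .$$

**Proposition 1 (Existence of Good Designs).** *There is a procedure of the above form for which, with probability at least $1-\delta/2$,*
$$\text{(a)}\quad\alpha\rho\lesssim\frac{dHL}{m},\qquad\qquad\text{(b)}\quad\Lambda_h\preceq5\,\Gamma_h\ \text{ for all }h.$$

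The construction and proof are in Appendix A.

### 3.2 Rates for the Regularized Problem

Fix a Markov policy $\pi_0$ and $\lambda>0$, and let $J_\lambda(\pi)\doteq J(\pi)-\lambda\,\mathrm{KL}(\pi\|\pi_0)$. Define the soft maximum
$$(\mathsf S_hQ)(s)\doteq\lambda\log\sum_a\pi_{0,h}(a|s)\,e^{Q(s,a)/\lambda}.$$

**Algorithm 1.** Input: $\pi_0$, $\lambda$, and the data of Proposition 1.

> Set $\hat V_{H+1}=0$. For $h=H,\dots,1$, compute
> $$\hat w_h=\Gamma_h^{-1}\sum_t\phi_{t,h}\big(r_h(s_{t,h},a_{t,h})+\hat V_{h+1}(s_{t,h+1})\big),\qquad\hat Q_h=(1-g_h)\,\phi^\top\hat w_h,\qquad\hat V_h=\mathsf S_h\hat Q_h .$$
> Let $\check\pi_h\propto\pi_{0,h}\,e^{\hat Q_h/\lambda}$. Return the policy $\pi_\lambda$ that follows $\check\pi$, tosses the stopping coins privately, and follows $\pi_0$ once a coin says stop.

**Theorem 1.** *With probability at least $1-\delta$,*
$$\sup_\pi J_\lambda(\pi)-J_\lambda(\pi_\lambda)\ \lesssim\ \frac{dH^3L^2}{\lambda m}+\frac{d^3H^4L^3}{m}.$$

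*Proof.* We use the standard soft dynamic programming identity (see, e.g., Neu et al., 2017). For bounded rewards $r'_h$, define
$$V_{H+1}=0,\qquad Q_h=(1-g_h)(r'_h+P_hV_{h+1}),\qquad V_h=\mathsf S_hQ_h,\qquad \pi'_h\propto\pi_{0,h}\,e^{Q_h/\lambda}.$$
On the support of $\pi_0$ we have $Q_h-V_h=\lambda\log(\pi'_h/\pi_{0,h})$. Summing this along the stopped process shows that every $\pi$ at finite divergence from $\pi_0$ satisfies
$$\tilde{\mathbb E}_\pi\sum_hI_hr'_h-\lambda\widetilde{\mathrm{KL}}(\pi\|\pi_0)=V_1(s_1)-\lambda\widetilde{\mathrm{KL}}(\pi\|\pi').\tag{2}$$
So $\pi'$ maximizes the left side. Likewise, $V_h(s)$ is the optimal value from step $h$ and state $s$.

Let $V_h^\circ\in[0,H]$ and $\pi^\circ$ be the solution for $r'=r$, and write $\tilde J_\lambda(\pi)$ for the left side of (2) in this case. These objects depend on the pilots but not on the copies. By construction, $\hat V$ and $\check\pi$ are the solution for $r'=r+e$, where
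$$e_h\doteq\phi^\top\hat w_h-r_h-P_h\hat V_{h+1}.$$
For bounded $V$, define the regression noise
$$\xi_h[V]\doteq\Gamma_h^{-1}\sum_t\phi_{t,h}\big(V(s_{t,h+1})-P_hV(s_{t,h},a_{t,h})\big).$$
Then $e_h=\phi^\top(\xi_h[V^\circ_{h+1}]+\zeta_h)$, where
$$\zeta_h\doteq\xi_h[\hat V_{h+1}-V^\circ_{h+1}]-\kappa\,\Gamma_h^{-1}\big(\theta_h+w_h[\hat V_{h+1}]\big).$$

Let $\mathcal F_h$ be generated by all pilots and by all copies up to their $h$-th action. Given $\mathcal F_h$, the matrix $\Gamma_h$ is fixed, and the states $s_{t,h+1}$ are independent with laws $P_h(\cdot\,|s_{t,h},a_{t,h})$.

*– A crude uniform bound.* The constants in this step do not depend on $c_0$. For a unit vector $z$, we have $\sum_t(z^\top\Gamma_h^{-1/2}\phi_{t,h})^2\le1$. Hoeffding's inequality and a $1/2$-net of the sphere therefore show that, for each $\mathcal F_h$-measurable $V$, with probability at least $1-\delta'$,
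$$\|\xi_h[V]\|_{\Gamma_h}\lesssim\|V\|_\infty\sqrt{d+\log(1/\delta')}.$$
Also, $\|\xi_h[V]\|_{\Gamma_h}\le2\sqrt N\|V\|_\infty$ always holds.

Apply these bounds to $V^\circ_{h+1}$ and, for $h<H$, to the functions
$$\mathsf S_{h+1}\big((1-g_{h+1})\phi^\top w\big)-V^\circ_{h+1},\qquad\|w\|\le3HN/\kappa .$$
These functions are $1$-Lipschitz in $w$ for the sup norm. A net of resolution $1/(dLN)$ has log-cardinality $\lesssim dL$. Thus, with probability at least $1-\delta/4$, for all $h$ and all these $V$,
$$\|\xi_h[V]\|_{\Gamma_h}\lesssim\sqrt{dL}\,\|V\|_\infty+1.\tag{3}$$

Assume (3) and the event of Proposition 1. We show by backward induction that
$$\|\hat V_h-V_h^\circ\|_\infty\le\sqrt{H/(dL)}.$$
This is trivial at $H+1$. Suppose it holds at all steps after $h$. For $k\ge h$, we then have $\|\hat V_{k+1}\|_\infty\le2H$ and $\|\hat w_k\|\le3HN/\kappa$. The ridge term in $\zeta_k$ has $\Gamma_k$-norm at most $3H\sqrt{\kappa d}=3$. By (3) and Proposition 1(b), for all $k\ge h$,
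$$\|\zeta_k\|_{\Gamma_k}\lesssim\sqrt H,\qquad|e_k|\lesssim H\sqrt{dL\,u_k}.\tag{4}$$
Now $\hat V_h(s)$ and $V_h^\circ(s)$ are the maxima of two objectives that differ by $\tilde{\mathbb E}_\pi\sum_{k\ge h}I_ke_k$, for the process started at $(h,s)$. By (1) and Cauchy–Schwarz, $\tilde{\mathbb E}_\pi\sum_{k\ge h}I_k\sqrt{u_k}\le\sqrt{H\alpha}$. Hence
$$\|\hat V_h-V_h^\circ\|_\infty\le CH\sqrt{dL\cdot H\alpha}=C\sqrt{c_0}\,\sqrt{H/(dL)}.$$
For small $c_0$ this closes the induction. In particular, (4) holds for every $k$.

*– Cancellation along a trajectory.* For a stopped trajectory $\tau$, put
$$X(\tau)\doteq\sum_hI_h\,e_h(s_h,a_h),\qquad\sigma^2(\tau)\doteq H^2\sum_hI_h\,u_h(s_h,a_h),\qquad Z\doteq X/\sigma,$$
$$Z^\circ(\tau)\doteq\frac1{\sigma(\tau)}\sum_hI_h\,\phi(s_h,a_h)^\top\xi_h[V^\circ_{h+1}]\ \mathbf 1\{\Lambda_h\preceq5\Gamma_h\},$$
with $0/0=0$. By (4), the $\zeta_h$ contribute at most $C\sqrt H\sum_hI_h\sqrt{u_h}\le C\sigma$ to $|X|$. So on the events above, $|Z|\le|Z^\circ|+C$ for every $\tau$.

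We now bound $Z^\circ$ without conditioning on these events. Fix $\tau$ and the pilots. The $h$-th summand in $Z^\circ$ is $\mathcal F_{h+1}$-measurable. By Hoeffding's lemma, given $\mathcal F_h$ it is centered and sub-Gaussian with variance proxy $\frac54H^2I_hu_h$. So $Z^\circ(\tau)$ has variance proxy $5/4$, which implies $\mathbb E\,e^{Z^\circ(\tau)^2/5}\le\sqrt2$.

The stopped law of $\pi^\circ$ does not depend on the copies. Fubini's theorem and Markov's inequality therefore give $\tilde{\mathbb E}_{\pi^\circ}e^{(Z^\circ)^2/5}\le6/\delta$ with probability at least $1-\delta/4$. On the intersection of all three events,
$$\tilde{\mathbb E}_{\pi^\circ}\,e^{Z^2/10}\le C/\delta.\tag{5}$$

*– Change of measure.* Let $K\doteq\widetilde{\mathrm{KL}}(\check\pi\|\pi^\circ)$, which is finite. By (2), and because $\check\pi$ is optimal for $r+e$,
$$\lambda K=\tilde J_\lambda(\pi^\circ)-\tilde J_\lambda(\check\pi)\le\tilde{\mathbb E}_{\check\pi}X-\tilde{\mathbb E}_{\pi^\circ}X.$$
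By (1) and Proposition 1(a), every policy has $\tilde{\mathbb E}_\pi\sigma^2\le H^2\alpha\rho\lesssim dH^3L/m$. Apply Lemma 1(ii) with (5) and $a=\log(Cm/\delta)\lesssim L$. This gives
$$\lambda K\lesssim\sqrt{\frac{dH^3L}{m}\Big(LK+\frac1m\Big)},\qquad\text{and hence}\qquad\lambda K\lesssim\frac{dH^3L^2}{\lambda m}+\frac{\sqrt{dH^3L}}{m}.$$

*– Removing the stopping.* A stopped trajectory is a randomized function of the full one. So for every $\pi$, data processing gives $\widetilde{\mathrm{KL}}(\pi\|\pi_0)\le\mathrm{KL}(\pi\|\pi_0)$. Stopping costs at most $H\rho$ in reward, and therefore $J_\lambda(\pi)\le\tilde J_\lambda(\pi^\circ)+H\rho$.

Next, let $\pi_0$ also toss the stopping coins and ignore them. If the stopping time is recorded with the trajectory, the divergence of $\pi_\lambda$ from $\pi_0$ equals $\widetilde{\mathrm{KL}}(\check\pi\|\pi_0)$. Forgetting the stopping time can only decrease it. Since rewards are nonnegative, $J_\lambda(\pi_\lambda)\ge\tilde J_\lambda(\check\pi)$.

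The gap in the theorem is thus at most $\lambda K+H\rho$. Finally, $H\rho\lesssim d^3H^4L^3/m$ by Proposition 1(a). ∎

**Remark 1 (Source of the Gain).** Inequality (4) bounds $|X|$ by $C\sqrt{dHL}\,\sigma$ on all trajectories at once. Inequality (5) removes the factor $\sqrt{dH}$ on most trajectories of $\pi^\circ$. A policy can concentrate on the remaining trajectories only by moving far from $\pi^\circ$, and by (2) the regularizer charges for exactly that.

### 3.3 Adaptive Rates

The best $\lambda$ depends on how far good policies are from $\pi_0$. Comparing candidates by their average returns only resolves differences of order $H/\sqrt m$, which can be much larger than the rate we want. The same obstacle arises in supervised transfer, where it is handled by keeping the source predictor unless the target data reject it (Hanneke and Kpotufe, 2019, 2024). Here we estimate each candidate's *improvement over* $\pi_0$, with a variance that shrinks as the candidate approaches $\pi_0$. We then apply the variance penalty of Maurer and Pontil (2009).

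**Algorithm 2.** Input: a Markov policy $\pi_0$ and any fallback policy $\pi_{\rm fb}$.

> Collect the data of Proposition 1 once. For $j=0,\dots,\lceil2\log_2m\rceil$, let $k_j=2^j/m$ and run Algorithm 1 with $\lambda_j=L\sqrt{dH^3/(mk_j)}$. The resulting policies and $\pi_{\rm fb}$ are the $M\lesssim L$ candidates.
>
> For each candidate $\nu$, run $N'=\lfloor m/(2M)\rfloor$ fresh episodes, each played by $\nu$ or $\pi_0$ according to a fair coin. In each episode record
> $$b=2\,\frac{\nu(\tau)-\pi_0(\tau)}{\nu(\tau)+\pi_0(\tau)},\qquad Y=b\sum_hr_h(s_h,a_h).$$
> Return the candidate $\hat\pi$ with the largest score $\overline Y-C_1H\sqrt{\overline{b^2}\,L/N'}$, where bars denote empirical means.

Here $C_1$ is a large universal constant, and Proposition 1 and Algorithm 1 are run with $\delta/(2M)$ in place of $\delta$. This changes $L$ by at most a constant factor. The algorithm uses at most $m$ episodes.

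**Theorem 2.** *With probability at least $1-\delta$, simultaneously for all policies $\pi$,*
$$J(\pi)-J(\hat\pi)\ \lesssim\ L\sqrt{\frac{dH^3\,\mathrm{KL}(\pi\|\pi_0)}{m}}+\frac{d^3H^4L^3}{m}.$$
*On the same event, $J(\pi_{\rm fb})-J(\hat\pi)\lesssim HL/\sqrt m$.*

*Proof.* Both claims are trivial if $m\le CL^2$, so we may assume that $N'\gtrsim m/L$.

The validation episodes for $\nu$ have density $(\nu+\pi_0)/2$. Hence $\mathbb EY=J(\nu)-J(\pi_0)$, and by Lemma 1(i),
$$\mathbb Eb^2=2\int\frac{(\nu-\pi_0)^2}{\nu+\pi_0}\le4\min\{1,\mathrm{KL}(\nu\|\pi_0)\}.$$
We have $|b|\le2$ and $|Y|\le H|b|$. By Bernstein's inequality, with probability at least $1-\delta/2$, every candidate satisfies
$$|\overline Y-\mathbb EY|\lesssim H\sqrt{\frac{L\,\mathbb Eb^2}{N'}}+\frac{HL}{N'},\qquad\frac12\mathbb Eb^2-\frac{CL}{N'}\le\overline{b^2}\le2\,\mathbb Eb^2+\frac{CL}{N'}.$$
For large $C_1$, every score therefore lies between $\mathbb EY-CH\big(\sqrt{L\,\mathbb Eb^2/N'}+L/N'\big)$ and $\mathbb EY+CHL/N'$. It follows that for every candidate $\nu$,
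$$J(\hat\pi)\ge J(\nu)-CHL\sqrt{\frac{\min\{1,\mathrm{KL}(\nu\|\pi_0)\}}{m}}-\frac{CHL^2}{m}.$$
Taking $\nu=\pi_{\rm fb}$ proves the second claim.

For $\nu=\pi_{\lambda_j}$, the middle term is at most $\lambda_j\mathrm{KL}(\nu\|\pi_0)+CH^2L^2/(\lambda_jm)$. With probability at least $1-\delta/2$, Theorem 1 holds for all $j$. Then for all $\pi$ and $j$,
$$J(\pi)-J(\hat\pi)\le\lambda_j\,\mathrm{KL}(\pi\|\pi_0)+\frac{CdH^3L^2}{\lambda_jm}+\frac{Cd^3H^4L^3}{m}.$$
If $\mathrm{KL}(\pi\|\pi_0)>m$, the first claim is trivial. Otherwise, choose $j$ with $\mathrm{KL}(\pi\|\pi_0)\le k_j\le2\,\mathrm{KL}(\pi\|\pi_0)+1/m$. ∎

### 3.4 From Demonstrations to a Prior Policy

**Proposition 2 (Cloning).** *If the expert has description length $\mathsf D$, one can compute from the demonstrations a Markov policy $\pi_0$ such that, with probability at least $1-\delta$,*
$$\mathrm{KL}(\pi^E\|\pi_0)\lesssim\frac{\mathsf D\log(1/\delta)}{n+1}.$$

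The proof, in Appendix B, takes a coordinatewise median of classical progressive mixtures (Yang and Barron, 1999). Applying Theorem 2 conditionally on the demonstrations, with $\pi=\pi^E$, gives the following.

**Corollary 1 (Rates with Demonstrations).** *With probability at least $1-2\delta$,*
$$\mathcal E(\hat\pi)\le\min\left\{\mathcal E(\pi^E)+CL\sqrt{\frac{dH^3\,\mathsf D\log(1/\delta)}{(n+1)\,m}}+\frac{Cd^3H^4L^3}{m},\quad\mathcal E(\pi_{\rm fb})+\frac{CHL}{\sqrt m}\right\}.$$
*In particular, for $n\ge1$ and a log-linear expert with $\mathcal E(\pi^E)\le\varepsilon/2$, an $\varepsilon$-optimal policy is found with*
$$m=\tilde O\left(\frac{d^2H^4}{n\varepsilon^2}+\frac{d^3H^4}{\varepsilon}\right).$$

**Remark 2 (Poor Experts).** The procedure does not use $\mathcal E(\pi^E)$. By doubling the budget, we may let $\pi_{\rm fb}$ be the output of any algorithm that ignores the demonstrations. The extra term $HL/\sqrt m$ is, up to logarithms, below the minimax rate $d\sqrt{H^3/m}$ of such algorithms. This part of the guarantee holds even if the expert lies outside the assumed class.

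## 4 Lower Bounds

We now show that the leading term of Corollary 1 is optimal. The construction places hypercube bandit problems, as in Zhou et al. (2021), at rarely visited states, as in Rajaraman et al. (2020).

**Theorem 3.** *There is a universal $c>0$ such that the following holds. Let $d\ge8$, $H\ge3$, $R\ge2d$ and $n\ge0$, and write $\bar n=\max\{n,H\}$. Suppose that*
$$0<\varepsilon\le c\,\min\Big\{H,\frac{dH^2}{\bar n}\Big\},\qquad0\le m\le c\,\frac{d^2H^4}{\bar n\,\varepsilon^2}.$$
*Then for every learner there are a linear MDP and a log-linear expert as in Example 1, with $\mathcal E(\pi^E)\le\varepsilon/2$, for which*
$$\mathbb P\big(\mathcal E(\hat\pi)>\varepsilon\big)\ge1/16.$$
*This holds even if the rewards are known. When $n\ge dH$, two actions suffice.*

The proof is in Appendix C.

Let $m^*(n,\varepsilon)$ be the least number of episodes with which some learner achieves $\mathcal E(\hat\pi)\le\varepsilon$ with probability $0.95$, on every linear MDP and every $\varepsilon/2$-optimal log-linear expert. Corollary 1 and Theorem 3 together give the following.

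**Corollary 2 (Minimax Number of Episodes).** *For $d\ge8$, $H\ge3$, $R\ge2d$, $n\ge H$ and $\varepsilon\le c/(dn)$,*
$$m^*(n,\varepsilon)=\tilde\Theta\left(\frac{d^2H^4}{n\varepsilon^2}\right),$$
*where $\tilde\Theta$ hides factors polylogarithmic in $d,H,n,R$ and $1/\varepsilon$.*

**Remark 3 (Two Thresholds).** For $n\le H$, Theorem 3 gives $d^2H^3/\varepsilon^2$. With known rewards and small $\varepsilon$, this is attained up to logarithms without any demonstrations (He et al., 2023). So the first $H$ demonstrations do not help in the worst case. At the other end, taking $m=0$ shows that $n\le dH$ demonstrations alone leave an error of order $H$. For $H\ll n\ll dH$, the demonstrations are therefore of little use on their own, yet they divide the cost of interaction by $n/H$.

**Remark 4 (Tightness of Theorems 1 and 2).** The exponents of $d$ and $H$ in the leading terms of these theorems cannot be lowered while keeping a remainder of the form $\mathrm{poly}(d,H,L)/m$. Combined with Proposition 2, such an improvement would contradict Theorem 3.

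## 5 Final Remarks

Three questions remain open.

*Moderate Accuracy.* Theorem 3 holds for $\varepsilon$ up to order $\min\{H,dH^2/n\}$, while our upper bound matches it only for $\varepsilon\lesssim1/(dn)$. The gap comes from the probability of being stopped. We do not know how much of the term $d^3H^4/\varepsilon$ is necessary.

*Computation.* Algorithm 1 is least-squares value iteration with a soft maximum. In contrast, the design of Appendix A solves a nonconvex problem, and Proposition 2 sums over a net. Theorem 1 uses the design only through Proposition 1, so any efficient procedure with that guarantee could replace it.

*Nonlinear Models.* Our argument needs the estimation error along a fixed trajectory to be nearly centered. Linear regression on a fixed design provides this. It is unclear which other function classes do.

## A Construction of Designs (Proposition 1)

We use two elementary facts. First, by convexity, any $Y\in[0,B]$ and $s\in\mathbb R$ satisfy
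$$\mathbb E\,e^{sY/B}\le\exp\big((e^s-1)\,\mathbb EY/B\big).\tag{6}$$
Second, if $\|y_t\|\le1$ and $A_t=\gamma I+\sum_{i<t}y_iy_i^\top$, then
$$\sum_{t\le N}\min\{1,\|y_t\|^2_{A_t^{-1}}\}\le2\log\frac{\det A_{N+1}}{\det A_1}\le2d\log(1+N/\gamma).\tag{7}$$

### A.1 The Procedure

Write $\bar x_{t,h}=(\bar s_{t,h},\bar a_{t,h})$ for the pairs visited by the pilots. Start from $\Lambda_{1,h}=\kappa I$, and define
$$g_{t,h}\doteq\min\big\{1,\|\phi\|^2_{\Lambda_{t,h}^{-1}}/\alpha\big\},\qquad\omega_{t,h}\doteq\min\big\{1,\alpha/\|\phi\|^2_{\Lambda_{t,h}^{-1}}\big\},$$
$$\Lambda_{t+1,h}\doteq\Lambda_{t,h}+(\omega_{t,h}\,\phi\phi^\top)(\bar x_{t,h}).$$
The output is $\Lambda_h\doteq\Lambda_{N+1,h}$.

The policy $\pi_t$ optimistically maximizes the probability of being stopped. To define it, let
$$\mathcal G\doteq\{\phi^\top w:\ \|w\|\le\sqrt d,\ \ 0\le\phi^\top w\le1\text{ everywhere}\}.$$
Let $\mathcal V$ consist of the functions $s\mapsto\max_a\,(g+(1-g)f)(s,a)$, where $f\in\mathcal G$ and $g=\min\{1,\phi^\top A\phi\}$ for some $0\preceq A\preceq I/(\alpha\kappa)$. Then $0\in\mathcal V$, and $P_hV\in\mathcal G$ for all $V\in\mathcal V$.

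For $f,f'\in\mathcal G$ and $V\in\mathcal V$, define
$$T_{i,h}(f,f',V)\doteq\frac{f-f'}{f+f'+1/N}(\bar x_{i,h})\cdot\Big(\frac{f+f'}2(\bar x_{i,h})-V(\bar s_{i,h+1})\Big).$$
Let $\beta\doteq C_2d^2L$ for a large universal $C_2$. We call $f$ *plausible for $V$ at $(t,h)$* if
$$\sum_{i<t}T_{i,h}(f,f',V)\le\beta\qquad\text{for all }f'\in\mathcal G.$$

In round $t$, a tuple $(f_1,\dots,f_H)\in\mathcal G^H$ defines
$$Q_h=g_{t,h}+(1-g_{t,h})f_h,\qquad V_h=\max_aQ_h(\cdot,a),\qquad V_{H+1}=0.$$
The tuple is *feasible* if each $f_h$ is plausible for $V_{h+1}$ at $(t,h)$. The feasible tuples form a compact set. Choose one that maximizes $V_1(s_1)$, call the maximum $v_t$, and let $\pi_t$ be greedy for its $Q_h$. If no tuple is feasible, play any Markov policy.

### A.2 Validity of the Tests

Let $\Delta(f,f')\doteq(f-f')^2/(f+f'+1/N)$.

**Lemma 2.** *With probability at least $1-\delta/8$, the following holds for all $t$, $h$ and $V\in\mathcal V$. The function $P_hV$ is plausible for $V$ at $(t,h)$, and every plausible $f$ satisfies*
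$$\sum_{i<t}\mathbb E_{\pi_i}\Delta(f,P_hV)(s_h,a_h)\le8\beta .$$

*Proof.* Fix $h$, $f$ and $V$. Write $f^*=P_hV$, $T_i=T_{i,h}(f,f^*,V)$ and $\Delta_i=\mathbb E_{\pi_i}\Delta(f,f^*)(s_h,a_h)$. Then $|T_i|\le1$, and given the earlier rounds, $\mathbb ET_i=\Delta_i/2$. Since $(x-y)^2\le x+y$ on $[0,1]^2$, we also have $\mathbb ET_i^2\le3\Delta_i/2$.

The bound $e^{-x}\le1-x+x^2$ for $|x|\le1$ now gives $\mathbb Ee^{-T_i/6}\le e^{-\Delta_i/24}$. By Ville's inequality, with probability at least $1-\delta'$, for all $t$,
$$\sum_{i<t}T_i\ge\frac14\sum_{i<t}\Delta_i-6\log(1/\delta').$$
Each $T_i$ and $\Delta_i$ is $O(N)$-Lipschitz in $(f,V)$ for the sup norm. The class $\mathcal G\times\mathcal V$ has an $N^{-2}$-net of log-cardinality $\lesssim d^2L$, obtained by covering its vector and matrix parameters. A union bound gives, for large $C_2$ and all $t,h,f,V$,
$$\sum_{i<t}T_{i,h}(f,f^*,V)\ge\frac14\sum_{i<t}\Delta_i-\beta.$$
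Since $T_{i,h}$ is antisymmetric in its first two arguments, $f^*$ is plausible. If $f$ is plausible, the left side is at most $\beta$, which gives the second claim. ∎

### A.3 Proof of Part (a)

Assume the event of Lemma 2. Fix $t$, and let $f_h$, $Q_h$, $V_h$ be those chosen in round $t$.

*– Optimism.* Fix $h\le H+1$. Keep $f_h,\dots,f_H$, and replace $f_{h-1},\dots,f_1$ in turn by the true backups of the resulting value functions. The new tuple is feasible. Since $1-Q_k=(1-g_{t,k})(1-f_k)$, dynamic programming shows that its value at $s_1$ is
$$\sup_\pi\ \mathbb E_\pi\Big[1-(1-V_h(s_h))\prod_{k<h}\big(1-g_{t,k}(s_k,a_k)\big)\Big].$$
This is at most $v_t$, and two conclusions follow. First,
$$\mathbb E_\pi V_h(s_h)\le v_t\qquad\text{for all }\pi\text{ and }h.\tag{8}$$
Second, taking $h=H+1$ and using $g_{t,k}\ge g_k$, we get $\rho\le v_t$.

*– Error in one round.* Write $f_h-P_hV_{h+1}=\phi^\top z_h$ with $\|z_h\|\le2\sqrt d$. Let
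$$y_{i,h}\doteq\mathbb E_{\pi_i}\phi(s_h,a_h),\qquad G_t\doteq\mathbb E_{\pi_t}\sum_hg_{t,h}(s_h,a_h).$$
Along $\pi_t$ we have $V_h(s_h)\le(g_{t,h}+f_h)(s_h,a_h)$. Telescoping gives
$$v_t\le G_t+\sum_hy_{t,h}^\top z_h.$$
Since $f_h(s,a)\le V_h(s)$, inequality (8) implies $\mathbb E_{\pi_i}[f_h+P_hV_{h+1}]\le2v_t$. By Cauchy–Schwarz,
$$(y_{i,h}^\top z_h)^2\le(2v_t+1/N)\ \mathbb E_{\pi_i}\Delta(f_h,P_hV_{h+1}).$$
Let $A_{t,h}\doteq I/N+\sum_{i<t}y_{i,h}y_{i,h}^\top$. Lemma 2 yields $\|z_h\|^2_{A_{t,h}}\lesssim\beta\,(v_t+1/N)$. By Cauchy–Schwarz and the AM–GM inequality,
$$v_t\le G_t+\frac{v_t+1/N}{2}+C\beta H\sum_h\|y_{t,h}\|^2_{A_{t,h}^{-1}}.$$
As $v_t\le1$, it follows that
$$v_t\le2G_t+\frac1N+C\beta H\sum_h\min\big\{1,\|y_{t,h}\|^2_{A_{t,h}^{-1}}\big\}.$$

*– Summing over rounds.* By (7), the last terms sum to $O(\beta dH^2L)=O(d^3H^2L^2)$.

For the first terms, note that $\omega_{t,h}\|\phi\|^2_{\Lambda_{t,h}^{-1}}=\alpha g_{t,h}\le1$. Applying (7) to the vectors $(\sqrt{\omega_{t,h}}\,\phi)(\bar x_{t,h})$ gives $\sum_{t,h}g_{t,h}(\bar x_{t,h})\lesssim dHL/\alpha$. Now use (6) conditionally in each round, with $s=-1$ and $B=H$. With probability at least $1-\delta/8$,
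$$\sum_tG_t\le2\sum_{t,h}g_{t,h}(\bar x_{t,h})+2H\log(8/\delta).$$
Altogether,
$$N\rho\le\sum_tv_t\lesssim\frac{dHL}{\alpha}+d^3H^2L^2\lesssim\frac{dHL}{\alpha}.\qquad∎$$

### A.4 Proof of Part (b)

Fix $h$, a unit vector $z$ and a scale $B>0$. Let $Y_t$ and $Y'_t$ be the values of
$$\omega_{t,h}\,(z^\top\phi)^2\ \mathbf 1\{z^\top\Lambda_{t,h}z\le B\}$$
at step $h$ of the $t$-th pilot and the $t$-th copy, respectively. Given the earlier rounds, they are i.i.d. They lie in $[0,\alpha B]$, because $(z^\top\phi)^2\le z^\top\Lambda_{t,h}z\cdot\|\phi\|^2_{\Lambda_{t,h}^{-1}}$.

Since $(e^{1/2}-1)+(e^{-3/2}-1)<0$, inequality (6) shows that $\exp\big(\sum_{i\le t}(Y_i-3Y_i')/(2\alpha B)\big)$ is a supermartingale. So with probability at least $1-\delta'$,
$$\sum_tY_t\le3\sum_tY'_t+2\alpha B\log(1/\delta').$$
Take a union bound over $h$, over $B=2^j\kappa$ with $0\le j\le\lceil\log_2(1+N/\kappa)\rceil$, and over $z$ in a net of the sphere of resolution $\kappa/(8(N+1))$. A total failure probability of $\delta/4$ requires only $\log(1/\delta')\lesssim dL$.

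For $z$ in the net, choose $B$ between $z^\top\Lambda_hz$ and $2z^\top\Lambda_hz$. All indicators then equal one. Hence $\sum_tY_t=z^\top\Lambda_hz-\kappa$ and $\sum_tY'_t\le z^\top\Gamma_hz-\kappa$, which gives
$$z^\top\Lambda_hz\le3\,z^\top\Gamma_hz+C\alpha dL\cdot z^\top\Lambda_hz.$$
Here $C$ does not depend on $c_0$, and $\alpha dL\le c_0$. For small $c_0$, we get $z^\top(\Lambda_h-4\Gamma_h)z\le0$ on the net. Since $\|\Lambda_h-4\Gamma_h\|_{\rm op}\le4(N+1)$, it follows that $\Lambda_h-4\Gamma_h\preceq\kappa I\preceq\Gamma_h$. ∎

## B Cloning with High Probability (Proposition 2)

Let $\ell$ be the smallest odd integer that is at least $32\log(1/\delta)$. Form $\ell$ disjoint groups of $n'=\lfloor n/\ell\rfloor$ demonstrations, so that $n'+1\ge(n+1)/\ell$.

*– One group.* Put the uniform prior on $\Pi_h$. For $0\le i\le n'$, let $p_{h,i}(a|s)$ be the posterior predictive distribution given the step-$h$ pairs of the first $i$ demonstrations. Let $s$ be an independent step-$h$ state of the expert.

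By the chain rule, $\sum_{i=0}^{n'}\mathbb E\,\mathrm{KL}(\pi^E_h(\cdot|s)\,\|\,p_{h,i}(\cdot|s))$ is the expected divergence between the law of $n'+1$ expert actions given their states and the corresponding Bayes mixture. The mixture puts weight $1/|\Pi_h|$ on $\bar\pi_h$, so this sum is at most $\log|\Pi_h|+1$.

Let $\pi^{(j)}_h$ be the average of the $p_{h,i}$ computed in group $j$. Using convexity and summing over $h$,
$$\mathbb E\,\mathrm{KL}(\pi^E\|\pi^{(j)})\le\frac{\mathsf D}{n'+1}.$$
Call group $j$ *good* if this divergence is at most $8\mathsf D/(n'+1)$. By Markov's and Hoeffding's inequalities, at least $3\ell/4$ groups are good with probability at least $1-e^{-\ell/32}\ge1-\delta$.

*– Taking medians.* Let $\tilde\pi_h(a|s)$ be the median of $\pi_h^{(j)}(a|s)$ over $j$. Let $\pi_{0,h}(\cdot|s)$ be its normalization, chosen arbitrarily if the total mass is zero.

The function $F(y,x)=y\log(y/x)-y+x$ is nonnegative, and it increases as $x$ moves away from $y$ on either side. So for each $(h,s,a)$, at least half of the groups have a value of $F(\pi^E_h(a|s),\cdot)$ no smaller than its value at the median. At least $\ell/4$ of these groups are good. Thus
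$$F\big(\pi_h^E(a|s),\tilde\pi_h(a|s)\big)\le\frac4\ell\sum_{j\text{ good}}F\big(\pi_h^E(a|s),\pi_h^{(j)}(a|s)\big).$$
For a probability vector $y$ and a nonnegative vector $x$ of total mass $|x|$,
$$\sum_aF(y_a,x_a)=\mathrm{KL}(y\,\|\,x/|x|)+|x|-1-\log|x|\ \ge\ \mathrm{KL}(y\,\|\,x/|x|).$$
Sum over $a$, average over the expert's states, and sum over $h$. This gives
$$\mathrm{KL}(\pi^E\|\pi_0)\le\frac{32\,\mathsf D}{n'+1}\le\frac{32\,\ell\,\mathsf D}{n+1}.\qquad∎$$

## C Proof of the Lower Bound (Theorem 3)

Let
$$k\doteq\min\{\lfloor\bar n/H\rfloor,\lfloor d/2\rfloor\},\qquad b\doteq\big\lfloor\lfloor d/2\rfloor/k\big\rfloor,\qquad q\doteq\frac1{2\bar n}.$$
Then $d/5\le kb\le d/2$ and $kqH\le1/2$. If $n\ge dH$, then $b=1$.

*– The MDPs.* The action set is $\{\pm1\}^b$. The states are the initial state $\mathsf o$, test states $z_1,\dots,z_k$, and two absorbing states $\oplus$ and $\ominus$. The reward is $1$ at $\oplus$ and $0$ elsewhere.

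From $\mathsf o$, whatever the action, the process moves to each $z_j$ with probability $q$ and otherwise stays at $\mathsf o$. The instances are indexed by sign vectors $\varsigma_{h,j}\in\{\pm1\}^b$. At step $h$, action $a$ in $z_j$ leads to $\oplus$ with probability $\frac12+\eta\langle a,\varsigma_{h,j}\rangle$, and to $\ominus$ otherwise. The parameter $\eta\le1/(4b)$ is chosen below.

*– Verifying Assumption 1.* Split $\mathbb R^d$ into four coordinates, $k$ blocks of size $b$, and unused coordinates. The states $\mathsf o,\oplus,\ominus$ have features $\mathbf e_1,\mathbf e_2,\mathbf e_3$. Let
$$\phi(z_j,a)=\big(\mathbf e_4+a^{(j)}/\sqrt b\,\big)/\sqrt2,$$
where $a^{(j)}$ is $a$ placed in block $j$. Then $\theta_h=\mathbf e_2$.

Let $\|V\|_\infty\le1$. The first three coordinates of $w_h[V]$ are at most $1$ in absolute value. The fourth is $(V(\oplus)+V(\ominus))/\sqrt2$, and block $j$ is $\sqrt{2b}\,\eta\,(V(\oplus)-V(\ominus))\,\varsigma_{h,j}$. So
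$$\|w_h[V]\|^2\le5+8k(\eta b)^2\le5+d/4\le d.$$

*– Suboptimality.* For $2\le h\le H$, every policy is at $z_j$ at step $h$ with probability $q_h=q(1-kq)^{h-2}\in[q/2,q]$. Given this event, the law of the policy's action does not depend on the instance. Let $p_{h,j,i}(\pi)$ be the conditional probability that coordinate $i$ of this action differs from $\varsigma_{h,j,i}$. Then
$$\mathcal E(\pi)=2\eta\sum_{h=2}^H\sum_{j,i}q_h\,(H-h)\,p_{h,j,i}(\pi).\tag{9}$$
Choose $\eta$ so that the right side equals $16\varepsilon$ when all $p_{h,j,i}=1$. Since $\sum_{h=2}^H(H-h)\ge H^2/9$,
$$\eta\le\frac{288\,\bar n\,\varepsilon}{kbH^2}\le\frac{1440\,\bar n\,\varepsilon}{dH^2}.$$
We have $k\ge\min\{\bar n/(2H),d/3\}$. For small $c$, the assumption on $\varepsilon$ therefore gives $\eta b\le1/4$, and the assumption on $m$ gives $22\,mq\eta^2\le1/2$.

*– The expert.* Let $v_h$ have blocks $R\,\varsigma_{h,j}/\sqrt{kb}$ and zeros elsewhere, so that $\|v_h\|=R$. Outside the test states, the expert plays uniformly. At $z_j$, it draws the coordinates of its action independently. Each is wrong with probability at most
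$$\exp\big(-2R/(b\sqrt{2k})\big)\le e^{-4}<1/32.$$
By (9), $\mathcal E(\pi^E)\le\varepsilon/2$.

*– Reduction to testing.* Consider two instances that differ only in $\varsigma_{h,j,i}$. With probability at least $1-nq\ge1/2$, no demonstration is at $z_j$ at step $h$. On this event, the demonstrations have the same likelihood in both instances.

Now fix such demonstrations. Each of the learner's episodes is at $z_j$ at step $h$ with probability at most $q$. There, the two probabilities of moving to $\oplus$ lie in $[1/4,3/4]$ and differ by $2\eta$, so their Bernoulli divergence is at most $22\eta^2$. By the chain rule, the divergence between the two laws of the whole interaction is at most $22\,mq\eta^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

The two laws of all the data thus have overlap at least $1/4$. Hence, for uniformly random signs, $\mathbb E\,p_{h,j,i}(\hat\pi)\ge1/8$ for every $(h,j,i)$. By (9), $\mathbb E\,\mathcal E(\hat\pi)\ge2\varepsilon$. Since $\mathcal E(\hat\pi)\le16\varepsilon$ always, $\mathbb P(\mathcal E(\hat\pi)>\varepsilon)\ge1/16$ on average over the signs, and therefore for some choice of signs. ∎
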